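# SHARP THRESHOLDS FOR SUPERLINEAR CONVERGENCE OF QUASI-NEWTON METHODS BASED ON THE PRECONVEX CLASS OF THE BROYDEN FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse form of the Broyden family, $\theta=0$ gives the DFP formula, $\theta=1$ gives the BFGS formula, and $\theta>1$ gives the preconvex class. The classical theorem on global and superlinear convergence under the Wolfe conditions stops at $\theta=1$. In this paper, we determine how far it extends. We consider the full-matrix method for uniformly convex functions whose Hessian is Lipschitz continuous at the minimizer, with any initial point, any positive definite initial matrix, any parameters in an interval $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$, and a Wolfe line search that tries the unit step first. Q-superlinear convergence is guaranteed for all Wolfe constants $0<\delta<1/2$, $\delta<\sigma<1$ if and only if $\theta_{\max}\le2$. For the usual constants, such as $\delta=10^{-4}$ and $\sigma=0.9$, it is guaranteed if and only if $\theta_{\max}<3+2\sqrt2$. Beyond these thresholds, the convergence can be merely linear on a quadratic function of two variables.

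*2020 Mathematics Subject Classification.* Primary: 90C53, 90C30; Secondary: 65K05.

*Key words and phrases.* Unconstrained optimization, quasi-Newton method, Broyden family, preconvex class, Wolfe conditions, superlinear convergence.

## 1. Introduction.

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $n\ge2$ and $f$ is a smooth function with gradient $g$. Given a point $x_0$ and a symmetric positive definite matrix $H_0$, a quasi-Newton method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k, \tag{2}$$
where $g_k=g(x_k)$ and $\alpha_k>0$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Broyden family of updates is
$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}+\theta_kw_kw_k^T,\qquad w_k=\sqrt{y_k^TH_ky_k}\left(\frac{s_k}{s_k^Ty_k}-\frac{H_ky_k}{y_k^TH_ky_k}\right). \tag{3}$$
In terms of $B_k=H_k^{-1}$, it reads
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi_kv_kv_k^T,\qquad v_k=\sqrt{s_k^TB_ks_k}\left(\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}\right), \tag{4}$$
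where (see [18], for example)
$$\phi_k=\frac{1-\theta_k}{1+\theta_k(\mu_k-1)},\qquad \mu_k=\frac{(s_k^TB_ks_k)(y_k^TH_ky_k)}{(s_k^Ty_k)^2}\ge1. \tag{5}$$
The convex class $\theta_k\in[0,1]$ joins the DFP and BFGS formulas. The preconvex class $\theta_k>1$ corresponds to negative $\phi_k$ above the value $\phi_k^*=1/(1-\mu_k)$ at which (4) is singular.

The step size is usually required to satisfy the Wolfe conditions
$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{6}$$
$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k, \tag{7}$$
where $0<\delta<1/2$ and $\delta<\sigma<1$. The strong Wolfe conditions replace (7) by $|\tau_k|\le\sigma$, where
$$\tau_k=\frac{g_{k+1}^Td_k}{g_k^Td_k} \tag{8}$$
measures the error of the line search. We say that a Wolfe or strong Wolfe line search *tries the unit step first* if it returns $\alpha_k=1$ whenever this value satisfies its conditions.

With such a line search, Powell [12] proved that the BFGS method converges globally and Q-superlinearly for smooth uniformly convex functions. Byrd, Nocedal and Yuan [3] extended this theorem to the convex class, with parameters bounded away from the DFP formula (for the DFP method itself, see [9]). Explicit rates were later obtained for the convex class by Rodomanov and Nesterov [15] and for the BFGS method by Jin, Jiang and Mokhtari [8].

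Numerical evidence has repeatedly pointed beyond the convex class. Zhang and Tewarson [19] reported that preconvex updates can outperform the BFGS formula, and proved global and linear convergence. Liu and Vander Wiel [10] were led to negative $\phi_k$ by a statistical argument. Nakayama, Narushima and Yabe [11] studied a memoryless, spectrally scaled version of (3) with
$$0<\theta_{\min}\le\theta_k\le\theta_{\max}<\infty, \tag{9}$$
and established its global convergence for $\theta_{\max}<2$ under conditions on the scaling. In their experiments, preconvex choices such as $\theta_k=1+|\tau_k|$ matched or improved on $\theta_k=1$.

It is therefore natural to ask whether the family (3) keeps its superlinear convergence under (9). The known results need additional information. Under exact line searches, the iterates do not depend on $\theta_k$ (Dixon [5]). The analyses of Stoer [17] and Ritter [14] use step sizes close to the exact ones, and that of Stachurski [16] is local. Byrd, Liu and Nocedal [1] studied the Wolfe line search and concluded that superlinear convergence severely restricts negative parameters. Their sufficient conditions limit, in essence, the accumulated size of $\phi_k/\phi_k^*$. For a fixed $\theta>1$, this requires knowing that $\mu_k\to1$, which is part of what has to be proved. To our knowledge, global and superlinear convergence under the Wolfe conditions has not been established for any fixed $\theta>1$.

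In this paper, we answer the question. Suppose that $f$ is uniformly convex, its Hessian is Lipschitz continuous at the minimizer, and (9) holds. We obtain the following results for arbitrary $x_0$ and $H_0$.

- For Wolfe step sizes, the Dennis–Moré condition [4] holds if $\limsup_k(\theta_k-1)|\tau_k|<1$. The constant $1$ cannot be increased.
- If the unit step is tried first and $\theta_{\max}\le2$, the convergence is Q-superlinear for all Wolfe constants. For every fixed $\theta>2$, this fails for some Wolfe constants.
- If the unit step is tried first, $\sigma\le1-2\delta$ and $\theta_{\max}<3+2\sqrt2=5.828\ldots$, the convergence is Q-superlinear. For every fixed $\theta\ge3+2\sqrt2$ and every $\delta\le(2-\sqrt2)/4$, this fails on a quadratic function, although all unit steps satisfy (6)–(7).

The difficulty is that a preconvex update can move the eigenvalues of $H_k$ away from their correct values, even for a quadratic function. This cannot happen in the convex class [6]. We show that such a deterioration forces the next search direction to turn, and that below the thresholds the turn repairs more than was lost. Accordingly, our potential function depends on the search direction as well as on the matrix.

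The plan of the paper is as follows. Section 2 proves an inequality for one step of the method. Section 3 derives the convergence theorems from it. Section 4 gives examples showing that the thresholds are sharp.

## 2. One step of the Broyden family.

In this section, we drop the index $k$ and mark updated quantities by a subscript $+$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the usual order of symmetric matrices. We assume that
$$H\succ0,\quad \alpha>0,\quad \theta\ge0,\quad g\ne0,\quad g_+\ne0,\quad y=Gs\ \text{ for some } G\succ0 .$$
Define
$$\eta=\max\{\theta-1,0\},\qquad \omega=\frac{s^Ty}{s^TBs}.$$
Since $Bs=-\alpha g$, we have
$$\tau=1-\alpha\omega. \tag{10}$$

The method is invariant under linear changes of variables. Hence we may choose variables in which $G=I$ and $s=y$ is a positive multiple of $u=(1,0,\dots,0)^T$. We call these *normalized variables*, and in them we write
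$$H=\begin{pmatrix}a&b^T\\ b&C\end{pmatrix},\qquad r=b^TC^{-1}b,\qquad K=1+(\theta-1)\frac ra .$$

**Proposition 2.1.** *We have $\omega=a-r$, $0<K\le\max\{1,\theta\}$, and*
$$H_+=\begin{pmatrix}1&0\\0&C+(\theta-1)bb^T/a\end{pmatrix},\qquad \det H_+=\frac K\omega\det H. \tag{11}$$
*Moreover, for some $\gamma>0$,*
$$g=-\gamma\begin{pmatrix}1\\-C^{-1}b\end{pmatrix},\qquad g_+=-\gamma\begin{pmatrix}\tau\\-C^{-1}b\end{pmatrix},\qquad d_+=\gamma\begin{pmatrix}\tau\\-Kb\end{pmatrix}. \tag{12}$$

*Proof.* The first column of $H^{-1}$ is $(a-r)^{-1}(1,-b^TC^{-1})^T$. This gives $\omega=a-r$ and the formula for $g$. The bounds on $K$ follow from $0\le r<a$. Substituting $w=(0,-b^T/\sqrt a)^T$ into (3) gives $H_+$, and we have $\det H=\omega\det C$ and $\det H_+=K\det C$. Since $y$ is parallel to $u$, only the first component of the gradient changes, and by (8) it is multiplied by $\tau$. Finally, $d_+=-H_+g_+$ gives the last formula. $\square$

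The harmful errors are those which make $H$ too large. To isolate them, we use a comparison matrix $Z$ satisfying
$$0\prec Z\preceq H,\qquad Z\preceq G^{-1}. \tag{13}$$
Let $Z_+$ be its DFP update with the same pair $(s,y)$, and put
$$\nu=\frac{s^TZ^{-1}s}{s^Ty}-1\ge0 .$$
For a constant $\varepsilon\in(0,1/4]$, define $Y$, $D$, $T$ and their updated versions by
$$\begin{aligned}
Y&=H-Z+\varepsilon G^{-1},& D&=\ln\det(GY/\varepsilon),& 1+T&=\frac{d^TGd}{\varepsilon\, d^TY^{-1}d},\\
Y_+&=H_+-Z_++\varepsilon G^{-1},& D_+&=\ln\det(GY_+/\varepsilon),& 1+T_+&=\frac{d_+^TGd_+}{\varepsilon\, d_+^TY_+^{-1}d_+}.
\end{aligned} \tag{14}$$
These scalars do not depend on the choice of variables. The number $D$ measures the excess of $H$ over $Z$. If $G=Z=I$ and the null space of $H-I$ is spanned by the previous step, then $T$ tends, as $\varepsilon\to0$, to the squared tangent of the angle between the previous and the current step.

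In normalized variables, we write
$$Z=\begin{pmatrix}z_0&z^T\\z&Z_1\end{pmatrix},\quad F=C-Z_1\succeq0,\quad F_\varepsilon=F+\varepsilon I,\quad q=b^TF_\varepsilon^{-1}b,\quad j=\frac{\eta q}{a}.$$
The inequalities $(u^TZu)(u^TZ^{-1}u)\ge1$ and $Z^2\preceq Z$ imply
$$a\ge z_0\ge\frac1{1+\nu}\ge1-\nu,\qquad \|z\|^2\le z_0(1-z_0)\le z_0\nu\le\nu. \tag{15}$$

**Lemma 2.2.** *If (13) holds, then*
$$0\prec Z_+\preceq H_+,\quad Z_+\preceq G^{-1},\quad \operatorname{tr}(G^{-1}Z_+^{-1})=\operatorname{tr}(G^{-1}Z^{-1})-\nu,\quad \omega\ge\frac1{1+\nu}. \tag{16}$$
*Furthermore, $T\ge0$, $T_+\ge0$, $D\ge\ln(1+T)$ and*
$$D_+\le D+\ln(1+j)-\ln(1+T)+\frac\nu\varepsilon. \tag{17}$$

*Proof.* By (11) with $\theta=0$, we have $Z_+=\operatorname{diag}(1,Z_1-zz^T/z_0)$. Schur complements preserve the order $\preceq$, and $\theta\ge0$, so the first two relations in (16) hold. The lower right blocks of $Z^{-1}$ and $Z_+^{-1}$ coincide, which gives the third. The fourth follows from $B\preceq Z^{-1}$.

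Since $Y,Y_+\succeq\varepsilon I$, both $T$ and $T_+$ are nonnegative. Cramer's rule gives
$$\det(Y/\varepsilon)=(1+T)\det(F_\varepsilon/\varepsilon)\ge1+T. \tag{18}$$
On the other hand,
$$Y_+=\operatorname{diag}\left(\varepsilon,\ F_\varepsilon+(\theta-1)\frac{bb^T}a+\frac{zz^T}{z_0}\right). \tag{19}$$
We bound $\theta-1$ by $\eta$ and apply the determinant formula for a rank-one modification twice. By (15), we obtain
$$\det(Y_+/\varepsilon)\le\det(F_\varepsilon/\varepsilon)(1+j)(1+\nu/\varepsilon).$$
Together with (18), this proves (17). $\square$

The term $\ln(1+j)$ in (17) is the loss caused by a preconvex update. The next lemma allows us to compare it with the gains $\ln(1+T)$ and $\ln(1+T_+)$ of the current and the next step.

**Lemma 2.3.** *Suppose that (13) holds and*
$$\theta>1,\qquad \nu<\varepsilon^4q. \tag{20}$$
*Then*
$$1+(1-2\varepsilon)q\le a\le1+(1+3\varepsilon)q+\varepsilon T, \tag{21}$$
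$$r\ge(1-2\varepsilon)\frac{q^2}{q+T}, \tag{22}$$
$$(1-\varepsilon)^2q^2\le TT_+\left(\frac{\tau^2}{K^2}+\varepsilon q\right). \tag{23}$$

*Proof.* Put $\hat q=(b-z)^TF_\varepsilon^{-1}(b-z)$. The Schur complement formula for $u^TY^{-1}u$ yields
$$a=z_0+\hat q+\varepsilon T. \tag{24}$$
By (15) and (20), $z^TF_\varepsilon^{-1}z\le\nu/\varepsilon\le\varepsilon^2q$. The triangle inequality therefore gives $(1-\varepsilon)^2q\le\hat q\le(1+\varepsilon)^2q$. Since $1-\varepsilon^4q\le z_0\le1$, we obtain (21).

Because $H-Z\succeq0$, there is a vector $\zeta$ with $b-z=F\zeta$ and $a-z_0\ge\zeta^TF\zeta$. Let $S=FF_\varepsilon^{-1}=I-\varepsilon F_\varepsilon^{-1}$. Then $0\preceq S\preceq I$ and $F-FF_\varepsilon^{-1}F=\varepsilon S$, so (24) implies
$$\zeta^TS\zeta\le T. \tag{25}$$
The vector $v=F_\varepsilon^{-1}b=S\zeta+F_\varepsilon^{-1}z$ satisfies $b^Tv=q$ and $v^TFv\le q$. By (15), (20) and (25), it also satisfies $\|v\|\le\sqrt T+\varepsilon\sqrt q$. Using $C\preceq F+I$ and the Cauchy–Schwarz inequality, we get
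$$q^2\le r\,v^TCv\le r\left(q+(\sqrt T+\varepsilon\sqrt q)^2\right)\le(1+2\varepsilon)\,r\,(q+T).$$
This proves (22).

Finally, let $p=b^TSb=\|b\|^2-\varepsilon q$. It follows from (25) that
$$q=b^TS\zeta+b^TF_\varepsilon^{-1}z\le\sqrt{pT}+\varepsilon q,$$
and hence $(1-\varepsilon)^2q^2\le pT$. Since $\theta>1$, the lower right block of (19) dominates $F_\varepsilon$. Thus (12) and (14) give
$$T_+\ge\frac{\tau^2+K^2\|b\|^2}{\tau^2+\varepsilon K^2q}-1=\frac{p}{\tau^2/K^2+\varepsilon q}.$$
Combining the last two inequalities proves (23). $\square$

We now prove the main inequality. The two thresholds arise from its two cases.

**Proposition 2.4.** *Let $\bar\eta>0$ and $\lambda_0\in(0,1)$. For each of the conditions*

(a) $\eta|\tau|\le\lambda_0$,

(b) $\bar\eta<2+2\sqrt2$ *and* $|\tau|\le(1+\varepsilon)|1-\omega|$,

*there exist constants $\varepsilon\in(0,1/4]$, $\kappa\in(0,1/2]$, $\lambda\in(0,1)$ and $c>0$, depending only on $\bar\eta$ and $\lambda_0$, with the following property. If a step satisfies that condition, (13), $\eta\le\bar\eta$ and $\nu\le1$, then*
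$$D_+-\kappa\ln(1+T_+)\le D-\kappa\ln(1+T)-(1-\kappa)\ln\frac{1+T}{1+\lambda T}+c\nu. \tag{26}$$

*Proof.* We take $c=1/\varepsilon+2\bar\eta/\varepsilon^4$. If (20) fails, then $\eta=0$ or $q\le\nu/\varepsilon^4$. Since $a\ge1/2$ by (15), we have $j\le2\bar\eta\nu/\varepsilon^4$ in either case, and (26) follows from (17).

Assume from now on that (20) holds. Then $j,q>0$ and $K\ge1$, and $T,T_+>0$ by (23). Moreover, (21) gives $a\ge\max\{1,q/2\}$. In view of (17), it suffices to prove
$$1+j\le(1+\lambda T)^{1-\kappa}(1+T_+)^\kappa. \tag{27}$$
By Hölder's inequality, (27) holds whenever
$$j\le(\lambda T)^{1-\kappa}\,T_+^{\kappa}. \tag{28}$$

(a) Multiplying (23) by $\eta^2/a^2$, we obtain
$$(1-\varepsilon)^2j^2\le(\lambda_0^2+2\varepsilon\bar\eta^2)\,TT_+ .$$
For sufficiently small $\varepsilon$, this gives (28) with $\kappa=1/2$ and $\lambda=(1+\lambda_0^2)/2$.

(b) Put
$$t=1+\sqrt2,\qquad \kappa=\frac1{6-2\sqrt2}<\frac12 .$$
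Since $\bar\eta<2t$, we can fix $\Lambda\in(1,2]$ such that, for all sufficiently small $\varepsilon$,
$$\frac{4(1-2\varepsilon)^2}{\bar\eta^2}\ge\frac{\Lambda^3}{t^2}. \tag{29}$$
Let $\lambda=1/\Lambda$. Since $\bar\eta<5$, we have $j<10$ and $j<5q$.

If $T\ge24j$, then $(1+j)^2\le1+12j\le1+\lambda T$, and (27) holds. If $T_+\ge\bar T:=11^{1/\kappa}$, then (27) holds because $1+j<11$. It remains to treat the case
$$T<24j\le\min\{240,\,120q\},\qquad T_+<\bar T. \tag{30}$$

By (21), (22) and (30),
$$\omega-1=a-1-r\le\frac{qT}{q+T}+5\varepsilon q+\varepsilon T\le\frac{qT}{q+T}+125\varepsilon q .$$
Also, $1-\omega\le\nu\le\varepsilon q$ by (16) and (20). Condition (b) therefore gives $|\tau|/q\le T/(q+T)+160\varepsilon$. Taking square roots in (23) and using (30) and $K\ge1$, we get
$$\frac{1-\varepsilon}{\sqrt{T_+}}\le\frac{\sqrt T\,|\tau|}{Kq}+\sqrt{\frac{\varepsilon T}q}\le\frac{T^{3/2}}{K(q+T)}+c_0\sqrt\varepsilon, \tag{31}$$
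where $c_0$ is an absolute constant.

Next we bound $K(q+T)$ from below. Let $q'=(1-2\varepsilon)q$ and $J=\Lambda j$. By (21), $a\ge1+q'\ge2\sqrt{q'}$. Hence $j\le\bar\eta\sqrt{q'}/(2(1-2\varepsilon))$, and (29) yields $q'\ge\Lambda^3j^2/t^2$. It follows from (22) that
$$K(q+T)\ge T+q+q'j\ge T+q'(1+j)\ge T+\frac{J^2}{t^2}+\frac{J^3}{t^2}.$$
The weights $1/t$, $1/t^2$ and $1/t$ add up to one. Thus the weighted arithmetic–geometric mean inequality gives
$$K(q+T)\ge\frac1t(tT)+\frac1{t^2}J^2+\frac1t\cdot\frac{J^3}t\ge T^{1/t}J^{2/t^2+3/t}=T^{\sqrt2-1}J^{3-\sqrt2}. \tag{32}$$

Define $U>0$ by $J=T^{1-\kappa}U^\kappa$, that is, $U=J^{6-2\sqrt2}\,T^{-(5-2\sqrt2)}$. By (32), the first term on the right-hand side of (31) is at most $U^{-1/2}$. Since $T_+<\bar T$, we obtain
$$\left(1-\varepsilon-c_0\sqrt{\varepsilon\bar T}\right)T_+^{-1/2}\le U^{-1/2}.$$
We choose $\varepsilon$ so small that (29) holds and the factor in parentheses is at least $\Lambda^{-1/2}$. Then $U\le\Lambda T_+$, and
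$$j=\Lambda^{-1}T^{1-\kappa}U^\kappa\le(T/\Lambda)^{1-\kappa}\,T_+^\kappa .$$
This is (28). $\square$

## 3. Global and superlinear convergence.

In this section, we apply Proposition 2.4 along the whole iteration. We make the following standard assumptions (see [3], for example).

**Assumption 1.**

(i) The function $f$ is twice continuously differentiable, the level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is convex, and $mI\preceq\nabla^2f(x)\preceq MI$ on $\mathcal L$ for some constants $m,M>0$.

(ii) Let $x_*$ be the minimizer of $f$ and $G_*=\nabla^2f(x_*)$. There is a constant $L$ such that $\|\nabla^2f(x)-G_*\|\le L\|x-x_*\|$ for all $x$ near $x_*$.

We exclude finite termination, so that $g_k\ne0$ for every $k$. With
$$G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,$$
we have $y_k=G_ks_k$. Under Assumption 1 and (6), $mI\preceq G_k\preceq MI$. Hence all $H_k$ are positive definite by Proposition 2.1.

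We first record linear convergence. This lemma is essentially known [1, 3, 19]. We include a short proof, which uses the trace–determinant function of Byrd and Nocedal [2].

**Lemma 3.1.** *Suppose that Assumption 1 is satisfied. Consider the method (2)–(3) with (9), where $\alpha_k$ satisfies (6)–(7). Then $x_k$ converges to $x_*$ R-linearly, and*
$$\sum_{k=0}^\infty\|G_k-G_*\|<\infty. \tag{33}$$

*Proof.* We may assume that $\theta_{\min}\le1\le\theta_{\max}$ and, after a change of variables, that $G_*=I$. Let $\chi_k$ be the cosine of the angle between $s_k$ and $-g_k$. Condition (7) gives $\|s_k\|\ge(1-\sigma)\chi_k\|g_k\|/M$. Together with (6) and $\|g_k\|^2\ge2m(f(x_k)-f(x_*))$, this yields
$$f(x_{k+1})-f(x_*)\le(1-c_1\chi_k^2)\,(f(x_k)-f(x_*)),\qquad c_1=\frac{2\delta(1-\sigma)m}M. \tag{34}$$
Thus $x_k\to x_*$ or $\chi_k\to0$. The sequence $e_k=\|y_k-s_k\|/\|s_k\|$ is bounded, and it tends to zero in the first case. Hence $e_k\chi_k\to0$ in both cases.

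Put $\rho_k=s_k^TB_ks_k/\|s_k\|^2$, so that $\|B_ks_k\|^2/s_k^TB_ks_k=\rho_k/\chi_k^2$. The vector $v_k$ in (4) is orthogonal to $s_k$. Projecting each of its two terms onto $s_k^\perp$, we find
$$\|v_k\|^2\le\frac{\rho_k}{\chi_k^2}\left(1+\frac{e_k\chi_k}m\right)^2 .$$
By (5), $\phi_k\le1-\theta_{\min}$. Therefore (4) and (11) give, for all large $k$,
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+M-\frac{\theta_{\min}\rho_k}{2\chi_k^2},\qquad \det B_{k+1}\ge\frac m{\theta_{\max}\rho_k}\det B_k .$$
The function $\ln t-\theta_{\min}t/2$ is bounded above for $t>0$. Consequently, $\psi_k=\operatorname{tr}B_k-\ln\det B_k$ satisfies $\psi_{k+1}\le\psi_k+c_2+\ln\chi_k^2$ for some constant $c_2$ and all large $k$.

Since $\psi_k>0$, there is a constant $c_3$ with $\sum_{i<k}\ln\chi_i^2\ge-c_3k$ for all $k$. The arithmetic–geometric mean inequality gives $\sum_{i<k}\chi_i^2\ge k\exp(-c_3)$. Now (34) implies R-linear convergence, and Assumption 1 (ii) implies (33). $\square$

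We next construct the comparison matrices, which serve only the analysis. As in [15], each step is measured in the metric of its own averaged Hessian.

Suppose that all $G_k$ and $G_*$ are positive definite and that (33) holds. Then there is a summable sequence $\xi_k\ge0$ such that
$$(1+\xi_k)^{-1}G_k\preceq G_{k+1}\preceq(1+\xi_k)G_k. \tag{35}$$
Choose $Z_0\succ0$ with $Z_0\preceq H_0$ and $Z_0\preceq G_0^{-1}$. Let $Z_k^+$ be the DFP update of $Z_k$ with the pair $(s_k,y_k)$, and set
$$Z_{k+1}=(1+\xi_k)^{-1}Z_k^+ .$$
We attach the index $k$ to the quantities of Section 2 for the $k$-th step, and write the sign $+$ as a superscript.

**Lemma 3.2.** *Suppose that $G_k\succ0$, $G_*\succ0$, $\theta_k\ge0$ and (33) hold. Then (13) holds at every step, $\{B_k\}$ is bounded, $\sum_k\nu_k<\infty$, and $\liminf_k\omega_k\ge1$.*

*Proof.* Relation (13) follows by induction from (16) and (35). The same relations show that $\ell_k=\operatorname{tr}(G_k^{-1}Z_k^{-1})$ satisfies
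$$0<\ell_{k+1}\le(1+\xi_k)^2(\ell_k-\nu_k).$$
Hence $\{\ell_k\}$ is bounded, and $\nu_k\le\ell_k-\ell_{k+1}+O(\xi_k)$ is summable. The remaining claims follow from $B_k\preceq Z_k^{-1}$ and (16). $\square$

The following property collects what we need from the parameters and the step sizes.

**Property 1.** Consider the method (2)–(3) with $\alpha_k>0$ and $0\le\theta_k\le\theta_{\max}<\infty$. We say that the method has Property 1 if one of the following conditions holds.

(a) $\limsup_k(\theta_k-1)|\tau_k|<1$.

(b) $\theta_{\max}<3+2\sqrt2$, and for every $\varepsilon>0$ we have $|\tau_k|\le(1+\varepsilon)|1-\omega_k|$ for all large $k$.

By (10), the second requirement in (b) says that $\alpha_k$ is asymptotically no less accurate than the unit step.

**Theorem 3.3.** *Suppose that $G_k\succ0$, $G_*\succ0$ and (33) hold, as is the case under the assumptions of Lemma 3.1. If the method has Property 1, then $\{H_k\}$ and $\{B_k\}$ are bounded, and*
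$$\sum_{k=0}^\infty\frac{\|(B_k-G_*)s_k\|^2}{\|s_k\|^2}<\infty. \tag{36}$$
*In particular, the Dennis–Moré condition $\|(B_k-G_*)s_k\|/\|s_k\|\to0$ holds.*

*Proof.* By Property 1 and Lemma 3.2, Proposition 2.4 applies for all large $k$ with fixed constants $\varepsilon,\kappa,\lambda,c$. Define
$$\Phi_k=D_k-\kappa\ln(1+T_k).$$
Lemma 2.2 gives $\Phi_k\ge(1-\kappa)D_k\ge0$.

We first estimate the effect of passing from $G_k$ to $G_{k+1}$. We have
$$Y_{k+1}=Y_k^++\frac{\xi_k}{1+\xi_k}Z_k^++\varepsilon(G_{k+1}^{-1}-G_k^{-1}),\qquad Z_k^+\preceq G_k^{-1}\preceq Y_k^+/\varepsilon .$$
By (35), it follows that
$$(1+\xi_k)^{-1}Y_k^+\preceq Y_{k+1}\preceq(1+2\xi_k/\varepsilon)Y_k^+ .$$
Therefore
$$D_{k+1}\le D_k^++n(1+2/\varepsilon)\xi_k,\qquad 1+T_{k+1}\ge(1+\xi_k)^{-2}(1+T_k^+).$$
Combining these bounds with (26), we obtain, for all large $k$,
$$\Phi_{k+1}\le\Phi_k-(1-\kappa)\ln\frac{1+T_k}{1+\lambda T_k}+c\nu_k+\left(n+\frac{2n}\varepsilon+1\right)\xi_k. \tag{37}$$
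The last two terms are summable. Thus $\Phi_k$, $D_k$ and $T_k$ are bounded. Since
$$\ln\frac{1+T_k}{1+\lambda T_k}\ge\frac{(1-\lambda)T_k}{1+T_k},$$
summation of (37) also gives $\sum_kT_k<\infty$.

Now use the normalized variables of the $k$-th step. Their norms are equivalent to the original ones uniformly in $k$. We have $\|Y_k\|\le\varepsilon\exp(D_k)$ and $H_k\preceq Y_k+I$, so $\{H_k\}$ is bounded. For $E_k=H_k-Z_k\succeq0$, we have
$$\|E_ku\|^2\le\|Y_k\|^2\,u^TE_k(E_k+\varepsilon I)^{-1}u=\|Y_k\|^2\frac{T_k}{1+T_k}.$$
Moreover, (15) gives $\|(I-Z_k)u\|^2\le u^T(I-Z_k)u\le\nu_k$. Since $\{B_k\}$ is bounded,
$$\|(B_k-I)u\|^2\le\|B_k\|^2\|(H_k-I)u\|^2=O(T_k+\nu_k).$$
In the original variables, this shows that $\|(B_k-G_k)s_k\|^2/\|s_k\|^2$ is summable. Together with (33), it proves (36). $\square$

We can now prove the main theorem.

**Theorem 3.4.** *Suppose that Assumption 1 is satisfied. Consider the method (2)–(3) with (9) and any $H_0\succ0$, where $\alpha_k$ is given by a Wolfe or strong Wolfe line search that tries the unit step first. Assume one of the following conditions.*

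(i) $(\theta_{\max}-1)\max\{\sigma,1-2\delta\}<1$. *This holds for all Wolfe constants if $\theta_{\max}\le2$.*

(ii) $\theta_{\max}<3+2\sqrt2$ *and* $\sigma\le1-2\delta$.

(iii) $\theta_{\max}<3+2\sqrt2$ *and $f(x_{k+1})\le f(x_k+d_k)$ for all large $k$.*

*Then $\{H_k\}$ and $\{B_k\}$ are bounded, $\alpha_k=1$ for all large $k$, and $x_k$ converges to $x_*$ Q-superlinearly. More precisely,*
$$\sum_{k=0}^\infty\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}<\infty. \tag{38}$$

*Proof.* By Lemma 3.1, $x_k\to x_*$ and (33) holds. Taylor's theorem and $s_k^Ty_k=-(1-\tau_k)g_k^Ts_k$ give
$$f(x_{k+1})-f(x_k)=\left(1-\frac{1-\tau_k}2(1+o(1))\right)g_k^Ts_k. \tag{39}$$
Thus (6) implies $\tau_k\ge-(1-2\delta)-o(1)$, while (7) means $\tau_k\le\sigma$. Hence
$$\limsup_{k\to\infty}|\tau_k|\le\max\{\sigma,1-2\delta\}. \tag{40}$$

We next examine the unit step along a subsequence on which $\omega_k\to\bar\omega<\infty$. By Lemma 3.2, $\bar\omega\ge1$. Since $d_k^TG_kd_k=-\omega_kg_k^Td_k$, we have $\|d_k\|\le\omega_k\|g_k\|/m\to0$. Therefore
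$$\frac{f(x_k+d_k)-f(x_k)}{g_k^Td_k}\to1-\frac{\bar\omega}2,\qquad \frac{g(x_k+d_k)^Td_k}{g_k^Td_k}\to1-\bar\omega. \tag{41}$$
Let $\beta=1-2\delta$ for the Wolfe line search, and $\beta=\min\{\sigma,1-2\delta\}$ for the strong Wolfe line search. By (41), the unit step is eventually accepted along the subsequence if $\bar\omega-1<\beta$.

We now verify Property 1. In case (i), condition (a) follows from (40). In cases (ii) and (iii), suppose that condition (b) fails. Then $|\tau_k|>(1+\varepsilon)|1-\omega_k|$ for some $\varepsilon>0$ and infinitely many $k$. By (10), the unit step is rejected for these $k$. By (40), we can choose a subsequence of them on which $\tau_k\to\bar\tau$ and $\omega_k\to\bar\omega<\infty$. It follows that
$$|\bar\tau|>\bar\omega-1\ge\beta>0. \tag{42}$$

In case (ii), (40) or the strong Wolfe condition gives $|\bar\tau|\le\beta$, which contradicts (42). In case (iii), we use (39), (41) and $\alpha_k=(1-\tau_k)/\omega_k$ to obtain
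$$\frac{1-\bar\tau^2}{2\bar\omega}\ge1-\frac{\bar\omega}2 .$$
This means $\bar\tau^2\le(\bar\omega-1)^2$, which again contradicts (42).

Hence Theorem 3.3 applies. By (36), $\omega_k\to1$, so $\alpha_k=1$ for all large $k$. For these $k$, we have $g_{k+1}=(G_k-B_k)s_k$. With $\Delta_k=\|(B_k-G_k)s_k\|/\|s_k\|$, we get
$$m\|x_{k+1}-x_*\|\le\|g_{k+1}\|\le\Delta_k\left(\|x_{k+1}-x_*\|+\|x_k-x_*\|\right). \tag{43}$$
Since $\sum_k\Delta_k^2<\infty$, this proves (38). $\square$

Note that case (i) contains the whole parameter range used in [11] for the memoryless method. In particular, the rule $\theta_k=1+|\tau_k|$ proposed there gives a globally and superlinearly convergent full-matrix method under Assumption 1, when it is combined with a strong Wolfe line search that tries the unit step first.

For quadratic functions, the line search can be omitted.

**Corollary 3.5.** *Let $f$ be a strictly convex quadratic function, $\alpha_k=1$ and $0\le\theta_k\le\theta_{\max}<3+2\sqrt2$. Then, for any $x_0$ and $H_0\succ0$, the method (2)–(3) terminates at the minimizer or converges to it Q-superlinearly.*

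*Proof.* Here $G_k=G_*$, and (10) gives condition (b) of Property 1. The result follows from Theorem 3.3 and (43). $\square$

## 4. Sharpness of the thresholds.

In this section, we construct runs which reproduce their own state at each iteration, up to scaling and an orthogonal transformation. We describe the state by one eigenvalue and one angle, as Powell [13] did for the BFGS and DFP methods.

**Theorem 4.1.** *Let $\theta_k=\theta$ for all $k$. In each of the following cases, there exist a positive definite quadratic form $f$ on $\mathbb R^2$, a point $x_0\ne0$, a step size $\alpha>0$ and a number $\varrho\in(0,1)$ such that the method (2)–(3) with $H_0=I$ and $\alpha_k=\alpha$ satisfies*
$$f(x_{k+1})=\varrho f(x_k)\quad\text{for all }k,$$
*and the Dennis–Moré condition fails.*

(i) *If $\theta\ge3+2\sqrt2$, we can take $\alpha=1$. This step satisfies the Wolfe conditions whenever $\delta\le(2-\sqrt2)/4$, and the strong Wolfe conditions if in addition $\sigma\ge1/\sqrt2$.*

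(ii) *If $(\theta-1)\max\{\sigma,1-2\delta\}>1$, we can take $\alpha$ to satisfy the Wolfe conditions with the given constants.*

(iii) *If $\theta>2$, we can choose constants $0<\delta<1/2<\sigma<1$ such that, at every iteration, $\alpha$ satisfies the strong Wolfe conditions and the unit step violates (6).*

*Proof.* Let $h>1$, $T>0$ and $f(x)=\frac12x^T\operatorname{diag}(1,h)\,x$. We work in variables in which the Hessian is $I$. We say that the method is in the state $(h,T)$ if $H$ has the eigenvalues $1$ and $h$, and the squared tangent of the angle between $d$ and the eigenvector for $1$ equals $T$. In these variables, the initial matrix is $\operatorname{diag}(1,h)$. Hence a suitable $x_0$ produces the state $(h,T)$.

In this state, the quantities of Proposition 2.1 are
$$a=\frac{1+hT}{1+T},\qquad C=\frac{h+T}{1+T},\qquad b^2=\frac{(h-1)^2T}{(1+T)^2},\qquad \omega=1+\frac{(h-1)T}{h+T}.$$
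By (11) and (12), the next state for $\tau\ne0$ is $(CK,\ K^2b^2/\tau^2)$, where $CK=C+(\theta-1)b^2/a$. It equals $(h,T)$ if
$$(\theta-1)(h-1)=1+hT,\qquad |\tau|=\frac{h(h-1)}{h+T}. \tag{44}$$
Indeed, the first equation is equivalent to $CK=h$, and the second then gives $K^2b^2/\tau^2=T$.

Suppose that (44) holds with $|\tau|<1$, and put $\alpha=(1-\tau)/\omega$. Then the state never changes. Since $f=\frac12\|g\|^2$ in our variables, (12) gives
$$\varrho=\frac{\tau^2+b^2/C^2}{1+b^2/C^2}\in(0,1).$$
The Dennis–Moré condition fails because $\omega_k=\omega>1$ for all $k$. For a quadratic function, (6)–(7) are equivalent to
$$-(1-2\delta)\le\tau\le\sigma. \tag{45}$$
It remains to choose $h$, $T$ and the sign of $\tau$.

(i) Take $T=h$ and $\tau=-(h-1)/2=1-\omega$. Then $\alpha=1$, and (44) reduces to
$$\theta=3+(h-1)+\frac2{h-1}.$$
For every $\theta\ge3+2\sqrt2$, this equation has a solution $h\in(1,1+\sqrt2]$. Then $-1/\sqrt2\le\tau<0$, and the claims follow from (45).

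(ii) For $h>1+1/(\theta-1)$, define $T>0$ and $|\tau|$ by (44). As $h$ decreases to $1+1/(\theta-1)$, we have $T\to0$ and $(\theta-1)|\tau|\to1$. Hence we can arrange that $|\tau|<\max\{\sigma,1-2\delta\}$. Then (45) holds for one of the two signs of $\tau$.

(iii) Since $1/(\theta-1)<1$, the construction in (ii) gives a solution of (44) with $0<\tau<1$. Choose $\sigma\in(\max\{\tau,1/2\},1)$, and choose $\delta\in(0,1/2)$ so that $1-2\delta<\omega-1$. The step $\alpha$ satisfies the strong Wolfe conditions. For the unit step, the ratio (8) would be $1-\omega<-(1-2\delta)$, so (6) fails. $\square$

The runs in (ii) have $(\theta-1)|\tau_k|$ arbitrarily close to $1$. Thus the constant in condition (a) of Property 1 cannot be increased.

**Example 4.2.** Case (i) with $\theta=6$ and $h=T=2$ can be checked by hand. Let $f(x)=\frac12x^T\operatorname{diag}(1,2)\,x$, $x_0=(2,1)^T$ and $H_0=I$. Unit steps give
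$$x_1=\begin{pmatrix}0\\-1\end{pmatrix},\quad H_1=\frac13\begin{pmatrix}5&-1\\-1&2\end{pmatrix},\quad x_2=\frac13\begin{pmatrix}-2\\1\end{pmatrix},\quad H_2=\frac19\begin{pmatrix}17&2\\2&5\end{pmatrix},\quad x_3=\frac19\begin{pmatrix}4\\1\end{pmatrix}.$$
For all $k$, we have $\tau_k=-1/2$ and $f(x_k)=3^{1-k}$.

Theorems 3.4 and 4.1 together give the characterization announced in the abstract.

**Corollary 4.3.** *Consider all runs of the method (2)–(3) with (9), on all problems satisfying Assumption 1, with a Wolfe line search that tries the unit step first.*

(i) *Q-superlinear convergence holds for all such runs and all Wolfe constants if and only if $\theta_{\max}\le2$.*

(ii) *Fix constants with $\delta\le(2-\sqrt2)/4$ and $\delta<\sigma\le1-2\delta$. Then Q-superlinear convergence holds for all such runs if and only if $\theta_{\max}<3+2\sqrt2$.*

## 5. Concluding remarks.

We have extended the global and superlinear convergence theory for uniformly convex functions into the preconvex class, and we have located the points at which the extension ends. When the unit step is tried first, parameters bounded away from zero are safe up to $2$ for all Wolfe constants, and up to any bound below $3+2\sqrt2$ for the usual constants. Within these ranges, $\theta_k$ may be chosen by any rule, without monitoring $\mu_k$ and without being driven towards the BFGS value.

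The results concern the full-matrix method, and the thresholds are worst-case statements. They do not say which parameter is fastest, or that linear convergence is typical above the thresholds. Two questions remain open here: the exact threshold for each pair $(\delta,\sigma)$ outside the range of Corollary 4.3 (ii), and the size of the set of initial data for which superlinear convergence fails when $\theta\ge3+2\sqrt2$.
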